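# Exact Limits of Reliability Evaluation without Ground Truth for Weak Sensors, Subquadratic Memory and a Fixed Number of Passes

Claude

*Autonomous unpublished manuscript*

***Abstract*—A team of Learning Automata (LA) judges sensors without the ground truth while storing only a few numbers per sensor. We determine what this economy costs for a pool of $N$ conditionally independent sensors observed for a number of rounds proportional to $N$. The confusion matrices are drawn from any known bounded law at distance of order $N^{-1/2}$ from pure noise. For every fixed number of passes over the readings, made in the same order, we find the exact limiting accuracy attainable with $o(N^2)$ bits of memory and unlimited computation. It is the accuracy of a Gaussian channel whose signal-to-noise ratio solves a delay equation. Teams of automata with $O(N\log N)$ bits come arbitrarily close to it. Consequently, no such learner passes the fixed point of approximate message passing, even in pools where a learner with quadratic memory is almost perfect. The proofs use no hardness assumption.**

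***Index Terms*—Sensor Reliability, Learning Automata, Memory Lower Bounds, Approximate Message Passing.**

## I. Introduction

A fusion center that never sees the ground truth can judge its sensors only by comparing them. Yazidi, Hammer, Samouylov and Herrera-Viedma [1] organize this comparison as a game played by one automaton per sensor. Their scheme drops the earlier assumption that truthful readings are in the majority [2]. It also avoids the table of pairwise similarities, whose size is quadratic in the number of sensors.

This raises a basic question: could some cleverer summary, still much smaller than that table, do better than a few numbers per sensor? We answer it exactly for large pools of weak sensors, that is, in the dense limit [4] of the Dawid–Skene model [3]. In this regime neither the truth of a round nor the type of a sensor is obvious, so the choice of algorithm matters.

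Three lines of earlier work are closest.

The first analyzes particular algorithms. It includes streaming rules for crowdsourcing [5], [6], Bayesian online learning [7], mini-batch message passing [8], and streaming principal component analysis [9], [10]. These works do not bound all learners with comparable memory.

The second concerns Approximate Message Passing (AMP). Schmidt and Zdeborová [4] found pools in which AMP falls short of the Bayes optimum, and such gaps are believed to be computational barriers. In low-rank models, AMP is known to be optimal among first-order methods [11] and among polynomials of constant degree [12]. Both results restrict the form of the computation.

The third line restricts only memory [13]–[16]. It bounds the order of magnitude of the required resources, but does not give the attainable accuracy.

We obtain the exact accuracy without restricting the computation. For the model of Section III and a fixed number of passes, the contributions are the following.

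- We bound the accuracy of every learner with $o(N^2)$ bits, both for sensor types and for the ground truth, under every continuous loss (Theorem 1).
- We approach the bound with $O(N\log N)$ bits. For one pass, one automaton per sensor suffices (Theorem 2).
- We deduce that the AMP fixed point is a barrier for all such learners (Theorem 3). To our knowledge this is the first proof of that barrier from limits on memory and passes alone.
- We exhibit two pools in which quadratic memory is indispensable. One has no truthful majority, and the other has no lying sensor at all (Theorem 4).

Section II defines the learners and Section III the sensors. Section IV contains the automata and the main proofs, Section V the consequences, and Section VI the open questions.

## II. Learners with Bounded Memory

The record consists of $n$ rows $x_1,\dots,x_n$, where $x_t$ holds the $N$ readings of round $t$. A *$p$-pass learner with $B$ bits* reads the rows in this order, $p$ times. It is specified by:

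1) a state in $\{0,1\}^B$ with a fixed initial value;
2) for each read, a map from the state and the current row to the next state;
3) for each read of the last pass, a map from the state and the row to a decision $b'_t$ on the truth of that round;
4) a map from the final state to decisions $b_1,\dots,b_N$ on the sensors.

The maps are arbitrary. They may depend on the model and on any amount of randomness independent of the data. Any team of LA with finite precision is a one-pass learner.

## III. Modeling the Problem

Readings lie in a finite alphabet with a reference law $q$ of full support. Fix a map $\psi$ from the alphabet to $\mathbb R^r$ with $\mathbf E_q\psi=0$ and $\mathbf E_q\psi\psi^\top=I$.

Sensor $i$ has a type $\sigma_i\in\mathbb R^d$, drawn from a law $\nu$ of compact support. The truth $T_t$ of round $t$ is drawn from a law $\pi$ on a finite set of $d\times r$ matrices. All types and truths are independent. Given them, the readings are independent, with

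$$\Pr(x_{ti}=x)=q(x)\big(1+\theta\,\sigma_i^\top T_t\,\psi(x)\big),\qquad \theta=N^{-1/2}. \tag{1}$$

Write $y_{ti}=\psi(x_{ti})$. Given the types and truths, it has mean $\theta T_t^\top\sigma_i$ and covariance $I+O(\theta)$. We take $n=\tau N$ and let $N\to\infty$ with $\tau,p,q,\psi,\nu,\pi$ fixed. Roundings of group sizes are ignored.

Model (1) covers every bounded random confusion matrix $q(x)(1+\theta g(k,x))$, with any finite number of truth values $k$. To see this, let $\psi$ be an orthonormal basis of the centered functions, let $\sigma$ list the coefficients of the functions $g(k,\cdot)$, and let $T$ select those of the true $k$. The sensors of [1] correspond to $d=r=1$, readings and truths in $\{\pm1\}$, and two types. A sensor is then correct with probability $(1+\theta\sigma_i)/2$.

A *loss* is a continuous function of the unknown and of a decision in a compact metric space. For losses $\ell_1,\ell_2$, a learner is judged by

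$$\mathcal L_1=\frac1N\sum_i\ell_1(\sigma_i,b_i),\qquad \mathcal L_2=\frac1n\sum_t\ell_2(T_t,b'_t).$$

The answer is expressed through two Gaussian channels. For positive semidefinite $d\times d$ matrices $R$ and $Q$, let

$$Z_R=R\sigma+R^{1/2}g,\qquad H_Q=QT+Q^{1/2}G,$$

where $\sigma\sim\nu$, $T\sim\pi$, and $g,G$ have independent standard normal entries. The posterior of $\sigma$ at $Z_R=z$ is proportional to $\exp(\langle a,z\rangle-a^\top Ra/2)\,\nu(da)$, and similarly for $T$.

Let $\eta_R(z)$ and $\zeta_Q(H)$ be the posterior means. They are bounded and Lipschitz. Let $\rho_1(R)$ and $\rho_2(Q)$ be the Bayes risks for $\ell_1$ and $\ell_2$, which are continuous in $R$ and $Q$. Put

$$\Sigma=\mathbf E\sigma\sigma^\top,\quad S=\mathbf E TT^\top,\quad \Phi(R)=\mathbf E[\eta_R\eta_R^\top]\preceq\Sigma,\quad \Psi(Q)=\mathbf E[\zeta_Q\zeta_Q^\top]\preceq S,$$

and $F=\Psi\circ\Phi$. The *learning curve* is the solution of

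$$R(u)=\int_{\max(0,\,u-\tau)}^{u}F(R(v))\,dv,\qquad u\ge0. \tag{2}$$

Here $uN$ counts reads. Each round contributes according to what was known about the sensors when it was last read.

## IV. Solution: Optimal Learning with Small Memory

### A. Construction of the learning automata

Cut the record into $J$ *epochs* of $\Delta N$ rounds, where $\Delta=\tau/J$. Step $k=1,2,\dots$ reads the epoch $E_k$, with $E_{k+J}=E_k$. Define

$$W_k=\{l\ge1:k-J<l\le k\},\qquad R^0=0,\qquad R^k=\Delta\sum_{l\in W_k}F(R^{l-1}). \tag{3}$$

Each sensor is a player whose actions are the possible types. In a round $t\in E_k$, action $a$ earns

$$\theta\,a^\top\hat T_{ti}\,y_{ti}-\tfrac12\theta^2a^\top F(R^{k-1})a,$$

where $\hat T_{ti}$ is the fused estimate of the other sensors. The first term rewards agreement and the second charges for claiming a strong type.

The automaton weights $\nu$ by the exponential of the cumulative payoff, so it only needs a score $h_i\in\mathbb R^d$. This is a form of Bayesian online learning [7], [8], and differs from the reward-inaction rule of [1].

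**Algorithm 1** One-pass team

**Require:** $h_i=0$ for all $i$.
**for** $k=1,\dots,J$ **do**
  Set $m_i=\eta_{R^{k-1}}(h_i)$ for all $i$, and $Q=\Phi(R^{k-1})$.
  **for** $t\in E_k$ **do**
    Broadcast $\hat H_t=\theta\sum_i m_iy_{ti}^\top$.
    Each sensor computes $\hat T_{ti}=\zeta_Q(\hat H_t-\theta m_iy_{ti}^\top)$.
    Each sensor updates $h_i\leftarrow h_i+\theta\hat T_{ti}y_{ti}$.
  **end for**
**end for**

With several passes, a row must not be judged by scores that it has itself influenced. We prevent this by sample splitting. Give each sensor a label $g(i)$ and each round a label $s(t)$ in $\{1,\dots,K\}$, evenly among the sensors and within each epoch.

For each pair $\mathcal A,\mathcal B$ of label sets, run a team that sees only the entries with $s(t)\in\mathcal A$ and $g(i)\in\mathcal B$. Starting from $h^0_i=0$, it computes

$$\hat H^k_t(\mathcal A,\mathcal B)=\theta\sum_{g(i)\in\mathcal B}\eta_{R^{k-1}}\!\Big(h_i^{k-1}(\mathcal A\setminus\{s(t)\},\mathcal B)\Big)\,y_{ti}^\top, \tag{4}$$

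$$h^k_i(\mathcal A,\mathcal B)=\theta\sum_{l\in W_k}\ \sum_{t\in E_l,\ s(t)\in\mathcal A}\zeta_{\Phi(R^{l-1})}\!\Big(\hat H^l_t(\mathcal A,\mathcal B\setminus\{g(i)\})\Big)\,y_{ti}. \tag{5}$$

The inner sum in (5) is accumulated during step $l$. Decisions are taken by the team that has all labels.

In both constructions, stored numbers are rounded to multiples of $N^{-2}$. For fixed $p,J,K$, the memory is then $O(N\log N)$ bits and each read takes $O(N)$ operations.

### B. Theoretical results

We write $o_P(1)$ for a term that tends to zero in probability.

**Theorem 1.** *In the model of Section III, let $p$ be fixed and $B=o(N^2)$. Every sequence of $p$-pass learners with $B$ bits satisfies*

$$\mathcal L_1\ge\rho_1(R(p\tau))-o_P(1),\qquad \mathcal L_2\ge\frac1\tau\int_{(p-1)\tau}^{p\tau}\rho_2\big(\Phi(R(u))\big)\,du-o_P(1).$$

**Theorem 2.** *In the same model, for every fixed $p$ and $\gamma>0$, there is a $p$-pass learner with $O(N\log N)$ bits whose two losses exceed these limits by at most $\gamma+o_P(1)$. It runs (4)–(5) with $J$ and $K$ large. For $p=1$, Algorithm 1 suffices.*

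The idea of Theorem 1 is to track what the learner does not know. An observer of all the truths would see each type through a Gaussian channel. We show that, given the learner's states, the output of that channel still contains a definite amount of Gaussian noise. This noise can be subtracted from the signal-to-noise ratio. A companion argument applies to each truth, and alternating the two produces (2).

We first prove five lemmas. Constants $C$ may depend on the model, $\tau$ and $p$, and from Lemma 3 onward on $J$.

**Lemma 1.** *The maps $\Phi,\Psi,F$ are Lipschitz and nondecreasing in the semidefinite order. Equation (2) has a unique solution. Define*

$$\Gamma_k=\Delta S+\Delta\sum_{l\in W_k,\ l<k}F(\Gamma_l). \tag{6}$$

*As $J\to\infty$, both $R^k$ and $\Gamma_k$ equal $R(k\Delta)+O(\Delta)$, uniformly in $1\le k\le pJ+1$.*

*Proof.* For $D\succeq0$, observing $Z_{R+D}$ is equivalent to observing $Z_R$ and $Z_D$ with independent noises. Hence $\Phi(R+D)-\Phi(R)$ is the second moment of the change in the posterior mean. It is positive semidefinite. By Pinsker's inequality its trace is at most $C\,I(\sigma;Z_D\mid Z_R)\le C\operatorname{tr}D$.

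Comparing $R$ and $R'$ with $R+\|R-R'\|I$ gives the Lipschitz bound. The same argument applies to $\Psi$. Picard iteration gives existence and uniqueness for (2). The values $R(k\Delta)$ satisfy (3) and (6) up to $O(\Delta)$, so the discrete Gronwall inequality finishes the proof. □

Let $a_1,\dots,a_M$ be independent vectors with a common compactly supported law, where $M\to\infty$. We say that a $\sigma$-field $\mathcal G$ *knows them to level at most $A$* if, for every loss $\ell$ and all $\mathcal G$-measurable decisions $b_i$,

$$\frac1M\sum_i\ell(a_i,b_i)\ge\rho(A)-o_P(1),$$

where $\rho(A)$ is the Bayes risk of the channel $Z_A$. Truths are treated as vectors, and level $Q$ refers to $H_Q$, that is, to $Q\otimes I_r$.

Apply this definition to the loss $b^2-2b\langle v,a\rangle$ with $b_i=\langle v,m_i\rangle$, where $m_i=\mathbf E[a_i\mid\mathcal G]$. Then condition on $\mathcal G$ and let $v$ range over a fine net. For types known to level at most $A$ we obtain

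$$\frac1M\sum_i m_im_i^\top\preceq\Phi(A)+o_P(1). \tag{7}$$

The loss $\|b\|^2-2\langle b,T^\top v\rangle$ gives the same inequality for truths, with $\Psi$ in place of $\Phi$.

**Lemma 2 (subtracting noise).** *Let $0\preceq A'\preceq A$, and let $\iota$ be an independent uniform index. Suppose that vectors $Z_i$ and $\sigma$-fields $\mathcal G\subset\mathcal E\cap\mathcal F$ satisfy the following.*

*(i) The empirical law of $(a_i,Z_i)$ converges in probability to the law of $(a,Z_A)$.*

*(ii) The $Z_i$ are $\mathcal E$-measurable. Given $\mathcal E$, the $a_i$ are independent, and the law of $a_\iota$ is within $o_P(1)$ in total variation of the posterior of channel $A$ at $Z_\iota$.*

*(iii) The $a_i$ are $\mathcal F$-measurable. There are $\mathcal F$-measurable $\mu_i,C_i$ such that $(\mu_\iota,C_\iota)$ is tight, $C_\iota\succeq A-A'-o_P(1)$, and for each $\lambda$*

$$\mathbf E[e^{\mathrm i\langle\lambda,Z_\iota\rangle}\mid\mathcal F,\iota]=e^{\mathrm i\langle\lambda,\mu_\iota\rangle-\lambda^\top C_\iota\lambda/2}+o_P(1).$$

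*Then $\mathcal G$ knows the $a_i$ to level at most $A'$.*

*Proof.* By uniform continuity we may assume that there are finitely many decisions. Suppose that, along a subsequence, the event $\Omega$ that the average loss is below $\rho(A')-\gamma$ has probability bounded away from zero. Note that $\Omega\in\mathcal F$.

Pass to a weak limit $(a,Z,b,\mu,C')$ of the law of $(a_\iota,Z_\iota,b_\iota,\mu_\iota,C_\iota)$ given $\Omega$. Then $\mathbf E\ell(a,b)\le\rho(A')-\gamma$, and the limit has three properties.

First, $(a,Z)$ has the law of $(a,Z_A)$, by (i).

Second, $a$ and $b$ are independent given $Z$. Indeed, let $f,h$ be bounded and continuous, and let $\bar f(z)$ be the posterior mean of $f$ in channel $A$. By (ii) and Chebyshev's inequality given $\mathcal E$, the average of $(f(a_i)-\bar f(Z_i))h(Z_i,b_i)$ is $o_P(1)$. It remains so given $\Omega$.

Third, by (iii), $Z$ is $\mathcal N(\mu,C')$ given $(a,b,\mu,C')$, and $C'\succeq D:=A-A'$.

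Put $k_\beta(z)=\Pr(b=\beta\mid Z=z)$. By the first two properties, for almost every $a$,

$$\Pr(b=\beta,\ Z\in dz\mid a)=e^{\langle a,z\rangle-a^\top Aa/2}\,k_\beta(z)\,\mathcal N(0,A)(dz). \tag{8}$$

By the third property, this is the convolution of a positive measure with $\mathcal N(0,D)$. Multiplication by the exponential of a linear function preserves that form. Using one value of $a$, we get $k_\beta\,\mathcal N(0,A)=\kappa_\beta*\mathcal N(0,D)$ with $\kappa_\beta$ positive and finite.

Summing over $\beta$ and dividing Fourier transforms gives $\sum_\beta\kappa_\beta=\mathcal N(0,A')$. Thus $\kappa_\beta=k'_\beta\,\mathcal N(0,A')$ with $k'_\beta\ge0$ and $\sum_\beta k'_\beta=1$. Integrating (8) yields

$$\Pr(b=\beta\mid a)=\int e^{\langle a,z\rangle-a^\top A'a/2}\kappa_\beta(dz)=\mathbf E[k'_\beta(Z_{A'})\mid a].$$

So $b$ has the law of a randomized decision in channel $A'$. Hence $\mathbf E\ell(a,b)\ge\rho(A')$, a contradiction. □

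Now fix $J$ and a sequence of learners with $B=o(N^2)$. We may take them deterministic, by fixing the randomness so as to maximize the probability of violating the bound under study. Put

$$\delta=\big((B+N\ln N)/N^2\big)^{1/4}\to0,$$

and cut each epoch into *blocks* of $L=\delta N$ rounds. Let $X$ be the whole record, $X_j$ the readings of block $j$, and $X_{E_k}$ those of epoch $E_k$. The symbols $\sigma$ and $T$ now denote the lists of all types and all truths.

Let $\Pi_k$ list the learner's states at all block boundaries up to the end of step $k$. It has at most $p\tau B/\delta\le C\delta^3N^2$ bits.

Given a set of rows and a discrete variable $\mathsf M$, list the entries row by row. The *drift given $\mathsf M$* is the array

$$U_{ti}=\mathbf E[y_{ti}\mid \mathsf M,\text{ earlier entries of these rows}].$$

**Lemma 3.** *(a) Given $(\sigma,T,\Pi_k)$, the blocks are independent. Block $j$ has its law given $(\sigma,T)$, conditioned on a set that is determined by the states just before and after each reading of that block.*

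*(b) $I(\sigma,T;X_j\mid\Pi_k)\le CL$.*

*(c) If $\mathsf M$ has entropy $O(\delta^3N^2)$, then*

$$\sum_{t,i}\mathbf E\,\big\|\Pr(x_{ti}=\cdot\mid \mathsf M,\text{ earlier entries})-q\big\|_1^2\le C\delta^3N^2.$$

*In particular, $\mathbf E\|U\|_F^2\le C\delta^3N^2$.*

*Proof.* The set of records that produce a given $\Pi_k$ is a product over the blocks. This is the rectangle property of communication protocols [17], and it gives (a).

For (b), reveal the states one at a time. A state produced by block $j$ is a function of $X_j$ and the earlier states. A state produced by another block is independent of $X_j$ given $(\sigma,T)$ and the earlier states. In neither case can the conditional information increase. Initially it is at most $C\theta^2LN=CL$, because each law (1) has divergence $O(\theta^2)$ from $q$.

For (c), let $X'$ denote the rows in question. Pinsker's inequality and the chain rule bound the sum by $2I(\mathsf M;X')+2\,\mathrm{KL}(P_{X'}\|q^{\otimes})$. By convexity the second term is at most $C\theta^2nN\le CN$. □

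We shall use weak side observations, a device borrowed from stochastic localization [18]. With fresh standard Gaussian noises, put

$$\tilde T=T+\delta^{-1/2}G,\qquad \tilde\sigma=\sigma+\varepsilon^{-1/2}g.$$

The number $\varepsilon\in[\delta,2\delta]$ is chosen in Lemma 5, separately for each $k$. Define the $\sigma$-fields

$$\mathcal G_k=(\Pi_{k-1},X_{E_k},T,\tilde\sigma),\qquad \mathcal H_k=(\Pi_{k-1},X_{E_k},\tilde T),$$

and consider two statements:

- $(\mathrm A_k)$: $\mathcal G_k$ knows the types to level at most $\Gamma_k$, for any choice of $\varepsilon$.
- $(\mathrm B_k)$: $\mathcal H_k$ knows the truths of epoch $E_k$ to level at most $\Phi(\Gamma_k)$.

Lemma 2 will be applied to the statistics

$$Z_i=\theta\sum_tT_ty_{ti},\qquad H_t=\theta\sum_i\sigma_iy_{ti}^\top.$$

Its conditions (i) and (ii) do not involve the learner. Given $T$, the pairs $(\sigma_i,Z_i)$ are independent and identically distributed, so the central limit theorem gives (i) with $A=\tau S$.

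Given $\mathcal E=(X,T,\tilde\sigma)$, the types are independent. Uniformly in $a$, the log-likelihood of $\sigma_i=a$ is, up to a constant,

$$\sum_t\ln(1+\theta a^\top T_ty_{ti})+O_P(\sqrt\varepsilon)=\langle a,Z_i\rangle-\tau a^\top Sa/2+o_P(1).$$

This gives (ii). In the same way, (i) and (ii) hold for the pairs $(T_t,H_t)$, with level $\Sigma$ and $\mathcal E=(X,\sigma,\tilde T)$. It remains to verify (iii) in each case.

**Lemma 4.** *Let $k\le pJ+1$. If $(\mathrm B_l)$ holds for all $l<k$, then $(\mathrm A_k)$ holds.*

*Proof.* Take $\mathcal F=(\mathcal G_k,\sigma)$. Write $Z_i=\sum_jZ_{ji}$, where $Z_{ji}$ is the part from block $j$, and put $\varphi_{ji}=\mathbf E[Z_{ji}\mid\mathcal F]$.

*a) The residual is Gaussian:* Given $\mathcal F$, the blocks in $E_k$ are known and the others are independent, by Lemma 3(a). We have $\mathbf E\|Z_{ji}\|^4\le C\delta^2$, so $\sum_j\mathbf E\|Z_{ji}\|^3\le C\sqrt\delta$. Lyapunov's estimate, applied given $\mathcal F$, gives the characteristic function in (iii), with $\mu_i=\mathbf E[Z_i\mid\mathcal F]$ and

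$$C_i=\sum_{j\not\subset E_k}\Big(\mathbf E[Z_{ji}Z_{ji}^\top\mid\mathcal F]-\varphi_{ji}\varphi_{ji}^\top\Big).$$

Both $\mu_i$ and $C_i$ are bounded in $L^1$.

The sum of $Z_{ji}Z_{ji}^\top$ over the blocks of any epoch tends to $\Delta S$ in $L^1$, because its variance given $\sigma$ is $O(\delta)$. For an epoch that has not been read, $\varphi_{ji}=O(\delta)$, so the sum of $\varphi_{ji}\varphi_{ji}^\top$ over that epoch is $O(\delta)$.

Every other epoch different from $E_k$ is $E_l$ for a unique $l\in W_k$ with $l<k$. We shall prove that, for each unit vector $v$,

$$\sum_{j\subset E_l}\langle v,\varphi_{j\iota}\rangle^2\le\Delta\,v^\top F(\Gamma_l)v+o_P(1). \tag{9}$$

By (6) this gives $C_\iota\succeq\tau S-\Gamma_k-o_P(1)$. Since $\Gamma_k\preceq\tau S$, Lemma 2 then applies.

*b) The unknown part of the truth is useless:* Let $\mathcal F_0=(\sigma,T,\Pi_l)$. By Lemma 3(a), $\varphi_{ji}=\mathbf E[Z_{ji}\mid\mathcal F_0]$ for $j\subset E_l$.

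Put $\alpha_t=T_t^\top v$. Obtain $\hat\alpha_t$ by rounding $\mathbf E[\alpha_t\mid\mathcal H_l]$ to the grid $\delta\mathbb Z^r$, randomly, independently and without bias. Define

$$z_{ji}=\theta\sum_{t\in j}\langle\hat\alpha_t,y_{ti}\rangle,\qquad f_{ji}=\mathbf E\big[\langle v,Z_{ji}\rangle-z_{ji}\mid\mathcal F_0\big].$$

Fix $j$ and let $f=(f_{ji})_i$. Arrange the $y_{ti}$ of block $j$ in an $Lr\times N$ matrix $Y$. Let $w=(\alpha_t-\hat\alpha_t)_{t\in j}$, so that $\|w\|\le C\sqrt L$. Let $U$ and $V$ be the drifts of this block given $\Pi_l$ and given $\mathcal F_0$, respectively. Since $f$ is $\mathcal F_0$-measurable,

$$\mathbf E\|f\|^2=\theta\,\mathbf E[w^\top Yf]=\theta\,\mathbf E\big[w^\top Uf+w^\top(V-U)f+w^\top(Y-V)f\big]. \tag{10}$$

We bound the three terms.

The matrix $U$ is $\mathcal H_l$-measurable, because $\Pi_l$ is a function of $\Pi_{l-1}$ and $X_{E_l}$. It is also independent of the noise in $\tilde T$. The conditional mean of $U^\top\alpha$ given $\mathcal H_l$ is at least as accurate as the estimate obtained by substituting $\tilde T$ for $T$. Adding the rounding error and using Lemma 3(c),

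$$\mathbf E\|U^\top w\|^2\le(\delta^{-1}+1)\,\mathbf E\|U\|_F^2\le C\delta^2N^2=CL^2.$$

Pinsker's inequality, the chain rule and Lemma 3(b) give $\mathbf E\|V-U\|_F^2\le CL$.

Given $\mathcal F_0$, the vector $f$ is fixed and the $y_{ti}-V_{ti}$ are bounded martingale differences. Hence $\mathbf E\|(Y-V)f\|^2\le CL\,\mathbf E\|f\|^2$.

By Cauchy–Schwarz, (10) is at most $C\theta L(\mathbf E\|f\|^2)^{1/2}$. Thus $\mathbf E\|f\|^2\le C\delta^2N$. Summing over the $\Delta/\delta$ blocks,

$$\mathbf E\sum_{j\subset E_l}f_{j\iota}^2\le C\delta. \tag{11}$$

*c) The known part serves all sensors equally:* For a fixed bounded grid vector $u=(u_t)_{t\in E_l}$, let

$$s_i(u)=\sum_{j\subset E_l}\Big(\theta\sum_{t\in j}\langle u_t,y_{ti}\rangle\Big)^2.$$

Condition on $(\sigma,T)$. The inner sums are then independent over $i$ and $j$, with means $O(\delta)$ and sub-Gaussian norms $O(\sqrt\delta)$. So $s_i(u)$ has mean $\theta^2\|u\|^2+O(\delta)$.

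The standard bound for sums of sub-exponential variables [19, Ch. 2] gives $\mathbf E\exp(\delta^{-1/2}(s_i-\mathbf Es_i))\le C$. Therefore

$$\mathbf E\exp\Big(\delta^{-1/2}\sum_i\big(s_i(u)-\theta^2\|u\|^2\big)_+\Big)\le C^N.$$

The vector $\hat\alpha$ has at most $(C/\delta)^{CN}$ possible values. Summing over them and using Jensen's inequality,

$$\mathbf E\big(s_\iota(\hat\alpha)-\theta^2\|\hat\alpha\|^2\big)_+\le C\sqrt\delta\,\ln(1/\delta)\to0.$$

By $(\mathrm B_l)$ and (7), the bounded variable $\theta^2\|\hat\alpha\|^2$ is at most $\Delta v^\top F(\Gamma_l)v+o_P(1)$. Hence

$$\mathbf E\big(s_\iota(\hat\alpha)-\Delta v^\top F(\Gamma_l)v\big)_+\to0. \tag{12}$$

Finally, $\langle v,\varphi_{ji}\rangle=f_{ji}+\mathbf E[z_{ji}\mid\mathcal F_0]$ and $\sum_j\mathbf E[z_{ji}\mid\mathcal F_0]^2\le\mathbf E[s_i(\hat\alpha)\mid\mathcal F_0]$. So (11), (12) and the triangle inequality prove (9). □

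**Lemma 5.** *For $k\le pJ$, $(\mathrm A_k)$ implies $(\mathrm B_k)$.*

*Proof.* *a) A short sufficient statistic:* For each sensor, count how often each pair (truth, reading) occurs in epoch $E_k$. Let $\mathsf M$ consist of these counts, $T$ and $\Pi_{k-1}$. Its entropy is $O(\delta^3N^2)$.

By Lemma 3(a), the joint law of $(\sigma,X_{E_k})$ given $(T,\Pi_{k-1})$ is a product of three factors: one depending only on $\sigma$, one depending only on $X_{E_k}$, and $\Pr(X_{E_k}\mid\sigma,T)$. The last depends on the readings only through the counts. Thus $\sigma$ and $X_{E_k}$ are independent given $\mathsf M$.

It follows that the posterior of $\sigma$ given $\mathcal G_k$ equals its posterior given $(\mathsf M,\tilde\sigma)$. Let $m$ and $\mathsf C$ be its mean and its $Nd\times Nd$ covariance matrix. Let $\sigma'$ be a second, independent sample from it. Then $(\sigma,\sigma',\tilde\sigma)$ is independent of $X_{E_k}$ given $\mathsf M$.

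*b) Overlaps concentrate:* We use the standard Gaussian-channel identity $\frac d{d\varepsilon}\mathbf E\operatorname{tr}\mathsf C=-\mathbf E\|\mathsf C\|_F^2$, for which see [18]. Since $0\le\operatorname{tr}\mathsf C\le CN$, some $\varepsilon\in[\delta,2\delta]$ has $\mathbf E\|\mathsf C\|_F^2\le CN/\delta=o(N^2)$. Fix this $\varepsilon$.

By Chebyshev's inequality, the averages over $i$ of $(\sigma_i-m_i)m_i^\top$ and of $(\sigma_i-m_i)(\sigma'_i-m_i)^\top$ are $o_P(1)$. The average of $\sigma_i\sigma_i^\top$ tends to $\Sigma$. With $\hat Q=N^{-1}\sum_im_im_i^\top$, we get

$$\frac1N\sum_ic_ic_i^\top=\begin{cases}\Sigma-\hat Q+o_P(1),&c=\sigma-m,\\ 2(\Sigma-\hat Q)+o_P(1),&c=\sigma-\sigma'.\end{cases} \tag{13}$$

*c) The residual is Gaussian:* Fix a $d\times r$ matrix $\Lambda$, and let $\xi_t(c)=\theta\sum_ic_i^\top\Lambda y_{ti}$. Below, $t$ is uniform in $E_k$, and $U$ is the drift of $X_{E_k}$ given $\mathsf M$.

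The array $U$ is $\mathcal G_k$-measurable and independent of the noise in $\tilde\sigma$. Comparing the posterior mean $m$ with $\tilde\sigma$ and using Lemma 3(c),

$$\mathbf E\Big(\theta\sum_i(\sigma_i-m_i)^\top\Lambda U_{ti}\Big)^2\le\frac{C\,\mathbf E\|U\|_F^2}{\delta N^2}\le C\delta^2.$$

The same holds for $\sigma'$. So, for both choices of $c$, we may replace $y_{ti}$ by $y_{ti}-U_{ti}$ in $\xi_t(c)$, with an error that vanishes in $L^2$.

Condition on $(\mathsf M,\tilde\sigma,\sigma,\sigma')$. Then $c$ is fixed and the epoch has its law given $\mathsf M$. The modified sum $\xi'$ is a martingale with increments $O(\theta)$. By Lemma 3(c), its predictable variance $\mathsf V$ differs from $N^{-1}\sum_i\|\Lambda^\top c_i\|^2$ by a term that vanishes in $L^1$.

A third-order expansion at each increment shows that $e^{\mathrm i\xi'+\mathsf V/2}$ has conditional mean $1+O(\theta)$. Put $\chi=\exp(-\operatorname{tr}(\Lambda^\top(\Sigma-\hat Q)\Lambda)/2)$. By (13), the conditional mean of $e^{\mathrm i\xi_t(c)}$ is $\chi+o_P(1)$ for $c=\sigma-m$ and $\chi^2+o_P(1)$ for $c=\sigma-\sigma'$. Therefore

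$$\mathbf E\Big|\mathbf E[e^{\mathrm i\xi_t(\sigma-m)}\mid\mathcal G_k,t]-\chi\Big|^2=\mathbf Ee^{\mathrm i\xi_t(\sigma-\sigma')}-2\,\mathrm{Re}\,\mathbf E\big[\chi e^{\mathrm i\xi_t(\sigma-m)}\big]+\mathbf E\chi^2\to0.$$

Take $\mathcal F=(\mathcal G_k,\tilde T)$, which adds only independent noise to $\mathcal G_k$. We have shown that $H_t$ has the characteristic function required in (iii). Its mean $\mathbf E[H_t\mid\mathcal F]$ is bounded in $L^2$, and its covariance is $(\Sigma-\hat Q)\otimes I_r$.

By $(\mathrm A_k)$ and (7), $\hat Q\preceq\Phi(\Gamma_k)+o_P(1)$. Lemma 2 now gives $(\mathrm B_k)$. □

*Proof of Theorem 1.* By induction, $(\mathrm B_k)$ holds for $k\le pJ$, and $(\mathrm A_{pJ+1})$ holds. The decisions on the sensors are $\mathcal G_{pJ+1}$-measurable. The decisions on the truths made during step $k$ are $\mathcal H_k$-measurable. Hence

$$\mathcal L_1\ge\rho_1(\Gamma_{pJ+1})-o_P(1),\qquad \mathcal L_2\ge\frac1J\sum_{k=(p-1)J+1}^{pJ}\rho_2(\Phi(\Gamma_k))-o_P(1).$$

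The learner does not depend on $J$. Let $J\to\infty$ and use Lemma 1. □

*Proof of Theorem 2.* In either Gaussian channel, the Bayes risk is approached by randomized rules with finitely many decisions whose probabilities are continuous in the output. For example, take a soft minimum of the posterior losses over a finite net.

By Lemma 1, it thus suffices to show two things for fixed $J$. The empirical law of $(\sigma_i,h_i)$ after step $k$ should approach that of $(\sigma,Z_{R^k})$. The empirical law of $(T_t,\hat H_t)$ during step $k$ should approach that of $(T,H_{\Phi(R^{k-1})})$. Rounding adds only $O(1/N)$ to each accumulated sum and does not affect the argument.

*a) Algorithm 1:* Assume the claim after step $k-1$. Then the averages of $m_i\sigma_i^\top$ and of $m_im_i^\top$ both tend to $Q=\Phi(R^{k-1})$.

Condition on the types and the earlier epochs. The rounds of $E_k$ are independent and identically distributed, and the central limit theorem gives the claim for $(T_t,\hat H_t)$.

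Given $T_t$, the estimate $\hat T_{ti}$ is independent of $y_{ti}$. So an increment of $h_i$ has mean $\theta^2(F(R^{k-1})+o_P(1))\sigma_i$ and covariance $\theta^2(F(R^{k-1})+o_P(1))$. Increments of two different sensors have cross-covariance $O(\theta^3)$, because removing both sensors from $\hat H_t$ changes the estimates by $O(\theta)$. These errors are uniform over the sensors.

The total increments of two sensors are therefore asymptotically independent, with laws $\mathcal N(\Delta F(R^{k-1})\sigma_i,\Delta F(R^{k-1}))$. Chebyshev's inequality gives the claim after step $k$.

*b) Several passes:* Fix $K$. Consider the sum (5) for the sensors with one label, and condition on all truths and on the readings of all other sensors. The weights $\hat T_t=\zeta(\cdots)$ are then fixed, each round occurs at most once, and these sensors are independent and identically distributed.

Suppose that $\theta^2\sum\hat T_tT_t^\top\to A$ and $\theta^2\sum\hat T_t\hat T_t^\top\to D$ in probability. The central limit theorem and the law of large numbers then show that the empirical law of $(\sigma_i,h_i^k)$ tends to that of $(\sigma,A\sigma+D^{1/2}g)$.

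The same argument applies to (4), conditioning on all types and on the rounds with other labels. The limit is $(T,A'T+D'^{1/2}G)$, where $A'$ and $D'$ are the limits of $\theta^2\sum m_i\sigma_i^\top$ and $\theta^2\sum m_im_i^\top$, and $m_i$ denotes the weight $\eta(\cdots)$.

By induction all these limits exist. They obey a continuous recursion in which $K$ enters only through the fractions $|\mathcal A|/K$ and $|\mathcal B|/K$. If all fractions were $1$, the tower property would give $A'=D'=\Phi(R^{k-1})$ and $A=D=R^k$.

The full team depends only on teams that omit at most $pJ$ labels of each kind. Hence all relevant fractions tend to $1$ as $K\to\infty$, which proves the claim. □

## V. Consequences and Examples

The iteration $R\mapsto\tau F(R)$, started at $0$, is the state evolution of Bayes-optimal AMP [4], [11]. It increases to the least solution $R_\infty$ of $R=\tau F(R)$.

**Theorem 3.** *The curve $R(u)$ increases to $R_\infty$. Hence, in the model of Section III, $\rho_1(R_\infty)$ is the infimum of the limiting losses $\mathcal L_1$ over all learners with $o(N^2)$ bits and a bounded number of passes.*

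*Proof.* By (3), $R^{k+1}-R^k=\Delta(F(R^k)-F(R^{k-J}))$, where the second term is absent for $k<J$. By induction $R^k$ is nondecreasing. Also by induction,

$$\tau F(\bar R)\preceq\bar R\quad\Longrightarrow\quad R^k\preceq\bar R\ \text{ for all }k. \tag{14}$$

Both properties pass to $R(u)$ by Lemma 1. So $R(u)$ has a limit below $R_\infty$. By (2) this limit is a fixed point, and hence equals $R_\infty$. Theorems 1 and 2 complete the proof. □

We now return to binary sensors, with equiprobable truths $\pm1$ and readings that are correct with probability $(1+\theta\sigma_i)/2$. Storing the whole record takes $\tau N^2$ bits. Below, $C_0$ is an absolute constant.

**Theorem 4.** *Call a learner small if it has $o(N^2)$ bits and makes a fixed number of passes.*

*(a) No truthful majority. Let $\sigma_i=\pm1$ with equal probabilities, and let $\tau\ge1$. Every small learner labels a fraction $1/2+o_P(1)$ of the sensors correctly. From the stored record, all but a fraction $C_0/\sqrt\tau+o_P(1)$ can be labeled correctly, up to exchanging the two groups.*

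*(b) No lying sensor. Let $\tau=1/11$ and let $w>0$ be sufficiently small. Let $\sigma_i=w^{-1/2}$ with probability $w$, and $\sigma_i=0$ otherwise. Every small learner estimates the types with mean squared error at least $1-2ew-o_P(1)$. From the stored record, the error can be made at most $C_0\sqrt{w\ln(e/w)}+o_P(1)$.*

*Proof.* *a) Small learners:* In the first pool $F(0)=0$, so $R\equiv0$. Apply Theorem 1 to the losses $\sigma b$ and $-\sigma b$ with $b\in\{\pm1\}$. Both have Bayes risk $0$, so $N^{-1}\sum_i\sigma_ib_i=o_P(1)$.

In the second pool, let $\mathsf L$ be the likelihood ratio of the type $w^{-1/2}$ to the type $0$ in channel $R$. With $\mathbf E_0$ denoting expectation under type $0$,

$$\Phi(R)=w\,\mathbf E_0\frac{\mathsf L^2}{1-w+w\mathsf L}\le2w\,e^{R/w}.$$

Moreover $\Psi(Q)=\mathbf E\tanh^2(Q+\sqrt Qg)\le2Q$ for $Q\le\Sigma=1$. Thus $\tau F(w)\le4e\tau w\le w$, and (14) gives $R(u)\le w$. The Bayes squared error is therefore at least $1-\Phi(w)\ge1-2ew$.

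*b) The stored record:* Let $\mathcal V$ be a set of at most $e^{hN}$ unit vectors, with $h\le\tau$. Let $\hat v$ maximize $n^{-1}\sum_t\langle v,x_t\rangle^2$ over $\mathcal V$.

In both pools $\|\sigma\|^2/N\to1$. Given $\sigma$, the variables $\langle v,x_t\rangle$ are then independent and uniformly sub-Gaussian, with second moment $1+\langle v,\sigma\rangle^2/N+O(1/N)$. Bernstein's inequality and a union bound give

$$\frac{\langle\hat v,\sigma\rangle^2}N\ge\max_{v\in\mathcal V}\frac{\langle v,\sigma\rangle^2}N-O\big(\sqrt{h/\tau}\big)-o_P(1),$$

with an absolute implied constant.

For the first pool, take the normalized sign vectors, with $h=\ln2$. For the second, take the normalized indicators of sets of size $wN$, with $h=w\ln(e/w)$. In both cases the maximum is $1-o_P(1)$, and $\sqrt N\hat v$ is the required estimate. □

Part (a) does not contradict [1], where the pool is fixed and the number of rounds is unrestricted. It shows that dropping the majority assumption has a price in a large pool of weak sensors: quadratic memory, unboundedly many passes, or a superlinear number of rounds.

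## VI. Conclusion

For large pools of weak sensors with a known type distribution, and any fixed number of passes, the delay equation (2) gives the exact limit of reliability evaluation and fusion with subquadratic memory. Teams of automata with $O(\log N)$ bits per sensor approach this limit. Additional memory brings no asymptotic gain until it reaches the order of the table of pairwise similarities.

The results are asymptotic and give no rate of convergence. They leave open how fast the number of passes may grow with $N$, and what a learner gains by choosing the order in which it rereads the rounds.
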